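# A Strong Law for the k-NN Kernel Estimate under α-Mixing without Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the k-nearest neighbours kernel regression estimate with $k_n\sim n^\gamma$, $0<\gamma<1$, converges almost surely at almost every point for every stationary α-mixing sequence with integrable response. No mixing rate, no condition on joint distributions and no continuity of the regression function is assumed. The kernel is non-increasing and ties are broken at random. The explanatory variable may have any distribution on $\mathbb R^N$, provided the kernel is bounded away from zero on $[0,1]$. It may also take values in a separable semi-metric space, provided its small ball probabilities are doubling at almost every point. Among sequences with $k_n$ increasing and $k_n/n$ decreasing up to constants, we determine exactly those for which this strong law holds. They are the same as for independent data with integrable response.

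## 1 Introduction

Birkhoff's theorem recovers an expectation from one path of a time series. It needs a first moment and no quantitative information on the dependence. This paper asks whether the k-nearest neighbours (k-NN) estimate recovers a conditional expectation $m(x)=\mathrm E[Y\mid X=x]$ on similar terms.

For independent data in $\mathbb R^N$ the answer is known. Stone [19] proved universal consistency in the mean. Devroye [6] treated almost sure convergence at almost every point for bounded responses. Walk [21] obtained it for all integrable responses, with regularly varying numbers of neighbours such as $k_n=\lceil n^\gamma\rceil$. For general ergodic data the answer is negative, since no regression or density estimate is universally consistent (Nobel [18], Adams and Nobel [1]).

The α-mixing sequences lie between these two cases. Müller and Dippon [16] prove almost complete convergence of the functional k-NN kernel estimate, building on Collomb [5], Burba et al. [3], Tran [20] and Lu and Cheng [15]. They use a polynomial mixing rate tied to $\gamma$, a bound on joint small ball probabilities, conditional moments of all orders and a continuous regression function. Distribution-free pointwise results under conditions on the decay of mixing coefficients are due to Irle [12] and Walk [22]. Recent work on dependent samples treats nearest neighbour radii [9] and median-of-means estimates [14]. The strong pointwise results for α-mixing data that we know of all assume some decay rate.

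We show that no rate is needed: the strong law at almost every point holds for all stationary α-mixing sequences with integrable response. Exponential inequalities cannot give this, because the error probabilities need not be summable. Instead we attach a convex minimisation problem to each block of observations. Its value decreases when blocks are merged, unless two separated blocks deviate at the same place. A stopping time then allows one application of the mixing condition to control such coincidences on all scales at once.

Section 2 introduces the estimate and the assumptions, and Section 3 states the results. Section 4 collects the tools and Section 5 contains the proofs. Section 6 draws consequences for kernel and robust estimates.

## 2 Method and Assumptions

Let $(E,d)$ be a separable semi-metric space with its Borel σ-algebra. Thus $d$ is symmetric and satisfies the triangle inequality, but distinct points may have distance zero. Let $(X_t,Y_t)_{t\in\mathbb Z}$ take values in $E\times\mathbb R$, and let $\mu$ be the law of $X_0$. Put
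$$F_x(h)=\mathrm P(d(x,X_0)\le h),\qquad r_p(x)=\inf\{h:F_x(h)\ge p\}.$$

To break ties we use marks $V_t$, independent and uniform on $[0,1]$, and independent of the data. Given $x$, order the first $n$ observations lexicographically by $(d(x,X_t),V_t)$, and call the result $(X_{(i)},Y_{(i)})$. With $k=k_n$ and $H_{n,k}=d(x,X_{(k)})$, the k-NN kernel estimate is
$$\hat m_n(x)=\frac{\sum_{i=1}^{k}Y_{(i)}K\big(d(x,X_{(i)})/H_{n,k}\big)}{\sum_{i=1}^{k}K\big(d(x,X_{(i)})/H_{n,k}\big)},\qquad 0/0:=0. \tag{1}$$
In the absence of ties this is the estimate of [16]. We use the following conditions.

**(A)** The sequence $(X_t,Y_t)$ is strictly stationary, and
$$\alpha(\ell)=\sup|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|\to0\quad(\ell\to\infty).$$
Here $A$ ranges over events determined by the data at times $\le0$, and $B$ over those determined at times $\ge\ell$.

**(M)** $\mathrm E|Y_0|<\infty$. We write $m(x)=\mathrm E[Y_0\mid X_0=x]$.

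**(K)** The kernel $K:[0,1]\to[0,\infty)$ is non-increasing, and $K(u_0)>0$ for some $u_0\in(0,1]$.

**(G)** One of the following holds.

- **(G1)** $E=\mathbb R^N$, $d$ is given by a norm, and $\mu$ is arbitrary.
- **(G2)** $\limsup_{h\to0}F_x(2h)/F_x(h)<\infty$ for $\mu$-almost every $x$.

For kernels vanishing at 1, it is assumed in [16] that $\int_0^hF_x(u)\,du>ChF_x(h)$ for small $h$. This is equivalent to the doubling property in (G2) at $x$. Indeed, it implies $F_x((1-C/2)h)\ge(C/2)F_x(h)$, which can be iterated. Conversely, the integral is at least $(h/2)F_x(h/2)$.

The last two conditions concern the number of neighbours.

**(B0)** $k_n\to\infty$, $k_n/n\to0$, and for some $C\ge1$,
$$k_n/C\le k_{n'}\le C(n'/n)k_n\quad\text{for all }n\le n'.$$

**(B1)** For some $c,\gamma>0$,
$$k_{n'}\ge c(n'/n)^\gamma k_n\quad\text{for all }n\le n'.$$

Both hold under the condition of [16] that $k_n\sim n^\gamma$ with $0<\gamma<1$.

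Finally, we introduce neighbourhoods of prescribed probability. Put $Z_t=(X_t,V_t)$ and
$$U_x(z,v)=(1-v)F_x(d(x,z)-)+vF_x(d(x,z)),\qquad B(x,p)=\{(z,v):U_x(z,v)<p\}.$$
The variable $U_x(Z_0)$ is uniform on $[0,1]$, so $\mathrm P(Z_0\in B(x,p))=p$. Points of $B(x,p)$ satisfy $d(x,z)\le r_p(x)$, and $U_x$ is non-decreasing along the ordering of the neighbours. For an interval $I$ of integers write
$$\nu_I(S)=\sum_{t\in I}Y_t1_{\{Z_t\in S\}}.$$

## 3 Almost Sure Convergence at Almost Every Point

For comparison we first recall one of the two variants of the consistency theorem in [16]. It is not used below.

**Theorem 3.1** (Müller and Dippon [16]). *Fix $x$. Assume the kernel, small ball and conditional moment conditions of [16], continuity of $m$, and $k_n\sim n^\gamma$. Suppose that two different observations both lie within $h$ of $x$ with probability $O(F_x(h)^{1+\varepsilon_1})$, and that $\alpha(\ell)=O(\ell^{-b})$ with*
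$$b>\max\Big\{1,\ \frac3{2\gamma}-1,\ \frac{2-\gamma}{\varepsilon_1(1-\gamma)}\Big\}.$$
*Then the k-NN kernel estimate converges to $m(x)$ almost completely.*

Our main result is the following.

**Theorem 3.2.** *Assume (A), (M), (K), (B0) and (B1). Assume further either (G1) with $K(1)>0$, or (G2). Then, for $\mu$-almost every $x$,*
$$\hat m_n(x)\to m(x)\quad\text{almost surely.} \tag{2}$$

Condition (B1) is exactly what is required.

**Theorem 3.3.** *Let $K$ satisfy (K) and let $(k_n)$ satisfy (B0). The following are equivalent.*

1. *Condition (B1) holds.*
2. *Relation (2) holds for almost every $x$, for every sequence satisfying (A), (M), and either (G2) or (G1) with $K(1)>0$.*
3. *Relation (2) holds for almost every $x$, for every independent identically distributed sequence with (M) and $X_0$ uniform on $[0,1]$.*
4. *Relation (2) holds for almost every $x$, for every sequence with (A), $|Y_0|=1$ and $X_0$ uniform on $[0,1]$.*

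Polynomial size of $k_n$ is therefore not enough. A sequence between $n^{1/3}$ and $n^{2/3}$ that alternates between linear growth and constancy, over ever longer stretches of $\log n$, satisfies (B0) and violates (B1).

Theorem 3.2 follows from an ergodic theorem for shrinking neighbourhoods. In it the $k_n$ need not be integers.

**Theorem 3.4.** *Assume (A), (M), (G), (B0) and (B1). For $\mu$-almost every $x$, almost surely,*
$$\frac1{k_n}\,\nu_{[1,n]}\big(B(x,sk_n/n)\big)\to s\,m(x)\quad\text{for all }s>0. \tag{3}$$

## 4 Technical Tools

Throughout this section we assume (A), (M), (G) and $Y_0\ge0$. We work on the sequence space, with shift $T$.

The first lemma is a version of Bradley's theorem [2] that α-mixing implies ρ-mixing except on small sets. We include a proof of the form we need.

**Lemma 4.1.** *For each $\varepsilon\in(0,1)$ there are $\ell\ge1$ and events $G^-,G^+$, determined by the data at times $\le0$ and $\ge\ell$ respectively, such that $\mathrm P(G^-\cap G^+)\ge1-\varepsilon$ and*
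$$\mathrm E\xi\zeta\le\mathrm E\xi\,\mathrm E\zeta+\varepsilon(\mathrm E\xi^2+\mathrm E\zeta^2). \tag{4}$$
*Here $\xi,\zeta$ are any non-negative square integrable functions of the data and marks at times $\le0$ and $\ge\ell$, vanishing outside $G^-$ and $G^+$ respectively.*

*Proof.* Integrating out the marks does not change $\mathrm E\xi\zeta$, $\mathrm E\xi$ or $\mathrm E\zeta$, and does not increase the second moments. So we may ignore the marks.

Choose $\ell$ with $4\alpha(\ell)\le\varepsilon^3$. Call a pair $(A,B)$ of a past and a future event *bad* if
$$\mathrm{Cov}(1_A,1_B)>\varepsilon^2(\mathrm P(A)+\mathrm P(B)).$$
Take a maximal family of bad pairs $(A_i,B_i)$ in which the $A_i$ are disjoint and the $B_i$ are disjoint. It is countable, since $\mathrm P(A_i)>0$. For any signs $s_i$,
$$\mathrm{Cov}\Big(\sum s_i1_{A_i},\sum s_i1_{B_i}\Big)\le4\alpha(\ell).$$
Averaging over independent random signs gives $\sum_i(\mathrm P(A_i)+\mathrm P(B_i))\le\varepsilon$. Let $G^-$ and $G^+$ be the complements of $\bigcup A_i$ and $\bigcup B_i$. By maximality they contain no bad pair.

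Now $\mathrm{Cov}(\xi,\zeta)=\int_0^\infty\!\int_0^\infty\mathrm{Cov}(1_{\xi>s},1_{\zeta>t})\,ds\,dt$. Bound the integrand by $\mathrm P(\xi>s)$ where $t<\varepsilon s$, by $\mathrm P(\zeta>t)$ where $s<\varepsilon t$, and by $\varepsilon^2(\mathrm P(\xi>s)+\mathrm P(\zeta>t))$ elsewhere. The first two regions together contribute at most $\frac\varepsilon2(\mathrm E\xi^2+\mathrm E\zeta^2)$, and so does the third. □

Let $E^*$ be the set of $x$ with $F_x(0)=0<F_x(h)$ for all $h>0$. Almost every $x$ outside $E^*$ is an atom, that is, $F_x(0)>0$. The next lemma contains all the geometry we use. Its cone argument goes back to Stone [19].

**Lemma 4.2.** *(a) If $g$ is an integrable function of the data sequence, then for almost every $x\in E^*$,*
$$p^{-1}\mathrm E\big[g1_{\{Z_0\in B(x,p)\}}\big]\to\mathrm E[g\mid X_0=x]\quad(p\to0).$$

*(b) Up to a null set, $E^*$ is a countable union of Borel sets $E'$ with the following property. There are finitely many jointly measurable families $S(x,p)$, increasing in $p$, which partition $B(x,p)$ up to a set of probability zero. Each satisfies, with a constant $C_0$ and in the sense of outer measure,*
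$$\mu\{x\in E':S(x,p)\cap S(x',p)\ne\emptyset\}\le C_0p\qquad(x'\in E',\ 0<p<1). \tag{5}$$

*Proof.* (a) Under (G), averages of a $\mu$-integrable function over shrinking closed balls centred at $x$ converge to its value for almost every $x$. See [8, §§2.8–2.9] for (G1) and [10, §3.4] for (G2). The same follows for open balls, which are increasing unions of closed ones. Averaged over the mark, the indicator of $B(x,p)$ is a convex combination of the indicators of the open and closed balls of radius $r_p(x)$. Since $r_p(x)\to0$, the claim follows.

(b) Under (G2), fix $x_0$ and an integer $D$. Let $E'$ consist of the $x\in E^*$ with $d(x,x_0)\le D$ and $F_x(2h)\le DF_x(h)$ for all $h>0$. Take $S=B$. Let $\rho<\infty$ be the supremum of $r_p$ over the set in (5), which contains $x'$. Choose $z$ in this set with $r_p(z)>\rho/2$. The whole set lies within $4\rho$ of $z$. Its measure is therefore at most
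$$F_z(8r_p(z))\le D^4F_z(r_p(z)/2)\le D^4p.$$

Under (G1), take $E'=E^*$. Partition $\mathbb R^N\setminus\{0\}$ into finitely many Borel cones, in each of which unit vectors have mutual distance less than 1. If $u,u'$ belong to one cone and $\|u'\|\le\|u\|$, then
$$\|u-u'\|\le\|u\|-\|u'\|+\|u'\|\,\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|<\|u\|. \tag{6}$$
For each cone $\Gamma$ put $S(x,p)=\{(z,v)\in B(x,p):z-x\in\Gamma\}$. If $S(x,p)$ meets $S(x',p)$, then (6) gives
$$\|x-x'\|<r_p(x')\quad\text{or}\quad\|x-x'\|<r_p(x).$$
The $x$ of the first kind have measure at most $p$.

Let $x$ be of the second kind, with $x-x'$ in a cone $\Gamma'$. By (6), all $x''\in x'+\Gamma'$ with $\|x''-x'\|\le\|x-x'\|$ lie in the open ball of radius $r_p(x)$ about $x$. They have measure at most $p$. Letting $\|x-x'\|$ increase to its supremum shows that each cone contributes at most $p$. □

Note that (5) implies
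$$\mu\{x\in E':(z,v)\in S(x,p)\}\le C_0p\quad\text{for every }(z,v). \tag{7}$$

We next prove convergence in the mean at almost every point. We double the block length repeatedly, as in the theory of ρ-mixing [11], but follow the entropy instead of the variance.

**Lemma 4.3.** *For almost every $x\in E^*$ and every $\eta>0$,*
$$\lim_{p\to0}\ \sup_{n\ge p^{-1-\eta}}\ \sup_{S\subset B(x,p)}\frac{\mathrm E|\nu_{[1,n]}(S)-\mathrm E\nu_{[1,n]}(S)|}{np}=0,$$
*where $S$ ranges over measurable sets.*

*Proof.* By Lemma 4.2(a), the part $(Y_t-M)_+$ of the response contributes at most $2\mathrm E[(Y_0-M)_+\mid X_0=x]$ in the limit. This tends to zero as $M\to\infty$. So we may assume $0\le Y_t\le1$.

Put $W_t=Y_t1_{\{Z_t\in S\}}/p$, $w=\mathrm EW_0\le1$ and $b=\log_2(1/p)$. Let $A_l$ and $A_l'$ be the averages of $W_t$ over $(-2^l,0]$ and $(0,2^l]$. Put $c_l=\mathrm{Cov}(\sqrt{A_l},\sqrt{A_l'})$.

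For $\varphi(y)=y\log_2y$ and $y,z\ge0$ we have the known inequality (cf. [13])
$$\frac{\varphi(y)+\varphi(z)}2-\varphi\Big(\frac{y+z}2\Big)\ge\frac{y+z}2-\sqrt{yz}.$$
By homogeneity it reduces to $\sum_{i\ge1}s^{2i}/(2i(2i-1)\ln2)\ge1-\sqrt{1-s^2}$ for $|s|\le1$. This holds because both power series have positive coefficients with sum 1, and the ratio of the left coefficients to the right ones decreases in $i$. Consequently
$$\mathrm E\varphi(A_l)-\mathrm E\varphi(A_{l+1})\ge\mathrm{Var}\sqrt{A_l}-c_l .$$

We have $\mathrm E\varphi(A_0)\le wb$ and $\varphi\ge-1$. Moreover $(\mathrm E\sqrt{A_l})^2\le w\,\mathrm P(A_l>0)\le w2^lp$, so
$$\sum_{0\le l\le b}\mathrm{Var}\sqrt{A_l}\ge wb-2.$$
With $L=\lfloor(1+\eta/2)b\rfloor$, summation gives, for small $p$,
$$\sum_{b<l<L}\mathrm{Var}\sqrt{A_l}\le3+\sum_{0\le l<L}c_l. \tag{8}$$

To bound $c_l$, apply Lemma 4.1 and let $g$ be the indicator of the complement of $G^-\cap G^+$. Let $g^*$ be the supremum of the averages of $g\circ T^t$ over the intervals $[0,n)$ and $[-n,0)$, $n\ge1$. By the maximal ergodic inequality, $\mathrm P(g^*>s)\le2\varepsilon/s$. Hence $\mathrm Eg^*\le3\sqrt\varepsilon$. By stationarity, both $\mathrm E[A_lg]$ and $\mathrm E[A_l'g]$ are at most $\mathrm E[W_0g^*]$. Put
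$$\xi=\sqrt{A_l}\,1_{G^-},\qquad\zeta=\Big(2^{-l}\sum_{\ell\le t\le2^l}W_t\Big)^{1/2}1_{G^+}.$$
Then $\xi\le\sqrt{A_l}$, $\zeta\le\sqrt{A_l'}$, and
$$\mathrm E(\sqrt{A_l}-\xi)^2\le\mathrm E[W_0g^*],\qquad\mathrm E(\sqrt{A_l'}-\zeta)^2\le\mathrm E[W_0g^*]+\ell2^{-l}.$$
By (4) and the Cauchy–Schwarz inequality,
$$c_l\le2\varepsilon+2(\mathrm E[W_0g^*])^{1/2}+(\ell2^{-l})^{1/2}.$$

Lemma 4.2(a) gives $\mathrm E[W_0g^*]\le\mathrm E[g^*\mid X_0=x]+o(1)$ as $p\to0$, uniformly in $S$. Along $\varepsilon=4^{-i}$ these conditional expectations have summable integrals, so they tend to zero for almost every $x$. For such $x$, the right side of (8) is at most $o(L)$, uniformly in $S$.

Hence some $l\in(b,L)$ has $\mathrm{Var}\sqrt{A_l}=o(1)$. With an independent copy $\tilde A_l$,
$$\mathrm E|A_l-w|\le\mathrm E|A_l-\tilde A_l|\le(8\,\mathrm{Var}\sqrt{A_l})^{1/2}=o(1).$$
Split $[1,n]$ into blocks of length $2^l$ and a remainder. The remainder contributes at most $2\cdot2^l/n\le2p^{\eta/2}$. □

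The last lemma takes the place of a Borel–Cantelli argument. It uses a random grid and a stopping time, devices familiar from harmonic analysis [17].

Fix integers $a\ge1$ and $R\ge3$, and put $n_l=aR^l$. A *block of level $l$* is an interval of $n_l$ integers. A block $J$ of level $l+1$ splits into *children* $I_1,\dots,I_R$ of level $l$, numbered from the left. Independently of data and marks, choose nested blocks $J_0\subset J_1\subset\cdots$ containing time 0, as follows. The position of 0 in $J_0$ is uniform. The position of $J_l$ among the children of $J_{l+1}$ is uniform and independent of the earlier choices.

**Lemma 4.4.** *Let $\Theta_l$, $l\ge l_1$, be σ-finite measure spaces. To each block $I$ of level $l\ge l_1$ attach a number $\Psi(I)$ and a non-negative function $u(I)\in L^2(\Theta_l)$. Let both be measurable functions, depending only on $l$, of the data and marks in $I$. Assume the following.*

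*(a) $\|u(I)\|^2\le2\Psi(I)$ and $\Psi(I)\le c+|I|^{-1}\sum_{t\in I}Y_t$, with a constant $c$.*

*(b) For each block $J$ with children $I_1,\dots,I_R$,*
$$\sum_i\|u(I_i)\|^2\le4\Big(\sum_i\Psi(I_i)-R\Psi(J)\Big)+\sum_{j\ge i+2}\langle u(I_i),u(I_j)\rangle .$$

*(c) There are measurable $\Theta_l'\subset\Theta_l$ such that, with $I$ of level $l$,*
$$\sup_{\theta\in\Theta_l'}\mathrm P(u(I)(\theta)>0)\to0,\qquad\beta:=\sum_l\int_{\Theta_l\setminus\Theta_l'}\big(\mathrm E\,u(I)(\theta)\big)^2d\theta<\infty .$$

*Let $Q_l$ be the sum of $\|u(I)\|^2$ over the children of $J_l$. Then $\sum_{l>l_1}Q_l<\infty$ almost surely.*

*Proof.* Fix $\varepsilon$ and take $\ell,G^\pm$ from Lemma 4.1. Choose $l_0\ge l_1$ so that $n_{l_0}\ge2\ell$ and the supremum in (c) is at most $\varepsilon$ for all $l\ge l_0$. For $L>l_0$ and $\lambda>0$ put
$$\chi_l=1_{\{Q_l+\dots+Q_L\le\lambda\}}\quad(l_0<l\le L),\qquad\chi_{l_0}=0,\qquad\chi_{L+1}=1 .$$
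This sequence is non-decreasing in $l$.

Let $\mathcal G_l$ be generated by the string of data and marks in $J_L$, read from its left end, and by the position of $J_l$ within $J_L$. By stationarity, the position of 0 in $J_L$ is independent of this string. Hence, given $\mathcal G_l$, the position of 0 in $J_l$ is uniform. The variable $\chi_l$ is $\mathcal G_l$-measurable, and so are the quantities attached to $J_l$ and its children.

By (a), $\Psi(J_l)\le\mathrm E[c+Y_0\mid\mathcal G_l]$ and $Q_l\le2R\,\mathrm E[c+Y_0\mid\mathcal G_l]$. With $c'=c+\mathrm EY_0$ it follows that
$$\mathrm E\sum_{l=l_0}^L(\chi_{l+1}-\chi_l)\Psi(J_l)\le c',\qquad\mathrm E\sum_{l=l_0+1}^L(\chi_{l+1}-\chi_l)Q_l\le2Rc'. \tag{9}$$

From now on sums run over $l_0<l\le L$, and $I_i^l$ denotes the $i$-th child of $J_l$. We have $\sum_i\Psi(I_i^l)=R\,\mathrm E[\Psi(J_{l-1})\mid\mathcal G_l]$. Multiply (b) by $\chi_l$, take expectations and sum by parts. By (9),
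$$\mathrm E\sum_l\chi_lQ_l\le4Rc'+\sum_{j\ge i+2}\mathrm E\sum_l\chi_l\langle u(I_i^l),u(I_j^l)\rangle. \tag{10}$$

Fix $i$ and $j\ge i+2$. Let $D_l$ be the event that $[0,\ell]\subset I_{i+1}^l$. Since $\mathrm P(D_l\mid\mathcal G_l)\ge1/(2R)$, we may insert $1_{D_l}$ into the last sum of (10) at the cost of a factor $2R$. Define
$$\xi_l=1_{D_l}\,u(I_i^l)\,1\Big\{\sum_{l'=l}^L1_{D_{l'}}\|u(I_i^{l'})\|^2\le\lambda\Big\},$$
and define $\zeta_l$ in the same way with $j$ in place of $i$. Regard $\xi=(\xi_l)$ and $\zeta=(\zeta_l)$ as functions on the disjoint union of the $\Theta_{l-1}$. Then
$$\|\xi\|^2\le\lambda,\qquad\|\zeta\|^2\le\lambda,\qquad\sum_l\chi_l1_{D_l}\langle u(I_i^l),u(I_j^l)\rangle\le\langle\xi,\zeta\rangle .$$

Now condition on the blocks $(J_l)$. Then $\xi$ depends only on times before 0, and $\zeta$ only on times after $\ell$. By (c) and the inequality $(\mathrm E\xi(\theta))^2\le\mathrm P(\xi(\theta)>0)\,\mathrm E\xi(\theta)^2$, we have $\|\mathrm E\xi\|^2\le\varepsilon\lambda+\beta$. The same holds for $\zeta$. The complement of $G^-\cap G^+$ contributes at most $\varepsilon\lambda$ to $\mathrm E\langle\xi,\zeta\rangle$. Applying (4) to $\xi(\theta)1_{G^-}$ and $\zeta(\theta)1_{G^+}$ and integrating over $\theta$ gives
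$$\mathrm E\langle\xi,\zeta\rangle\le4\varepsilon\lambda+\beta .$$

Finally, if $\sum_lQ_l>\lambda$, then $\sum_l\chi_{l+1}Q_l>\lambda$. By (9) and (10),
$$\lambda\,\mathrm P\Big(\sum_lQ_l>\lambda\Big)\le6Rc'+2R^3(4\varepsilon\lambda+\beta).$$
Let $L\to\infty$ and then $\lambda\to\infty$. The series diverges with probability at most $8R^3\varepsilon$, and $\varepsilon$ was arbitrary. □

## 5 Proofs

The main step is the following proposition.

**Proposition 5.1.** *Assume (A), (M), (G) and $Y_0\ge0$. Let $n_l=aR^l$. Let $p_l\in(0,1)$, $l\ge l_1$, be non-increasing with limit zero, and suppose $Rp_{l+1}\ge12p_l$. For almost every $x\in E^*$ the following holds almost surely. For each $\delta>0$, the number of integers $j\in[-n_l,n_l)$ with*
$$\big|\nu_{(j,j+n_l]}(B(x,p_l))-n_lp_lm(x)\big|>\delta n_lp_l$$
*is $o(n_l)$.*

*Proof.* **Step 1: reduction.** Fix $\delta\in(0,1)$, a set $E'$ and one of the families $S$ from Lemma 4.2(b). Write
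$$S_q(x)=S(x,p_q),\qquad e_q(x)=\mathrm E\big[Y_01_{\{Z_0\in S_q(x)\}}\big].$$
For large $l$ and $l\le q\le l+\sqrt l$ we have $n_lp_q\ge n_lp_lR^{-\sqrt l}\ge2^l$. Hence $n_l\ge p_q^{-1-\eta}$ for some fixed $\eta>0$.

By Lemma 4.2(a), Lemma 4.3 and Egorov's theorem, $E'$ is up to a null set a countable union of Borel sets $E_0$ with two properties. First, $e_q(x)\le C_1p_q$ on $E_0$ for all $q$ and some constant $C_1$. Second, for blocks $I$ of level $l$,
$$\sup_{x\in E_0}\ \max_{l\le q\le l+\sqrt l}\mathrm P\big(|\nu_I(S_q(x))-n_le_q(x)|>\delta n_lp_q\big)\to0. \tag{11}$$
Fix such a set. All integrals below are over $E_0$.

**Step 2: the minimisation problem.** For $y\ge0$ and $\tau>0$ consider Huber's function
$$\psi_\tau(y)=\frac{(y\wedge\tau)^2}{2\tau}+(y-\tau)_+ .$$
Its derivative is $(y/\tau)\wedge1$, and $\psi_\tau(y)\le y^2/(2\tau)$.

Let $I$ be a block of level $l$. For weights $w\in[0,1]^I$ and $q\ge l$ put $\tau_{l,q}=2^{q-l}n_lp_l$ and
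$$y_q(w,x)=\max\Big\{0,\ \sum_{t\in I}w_tY_t1_{\{Z_t\in S_q(x)\}}-n_le_q(x)-\delta n_lp_q,\ \ n_le_q(x)-\nu_I(S_q(x))-\delta n_lp_q\Big\}.$$
Note that
$$y_q(w,x)\le\big(|\nu_I(S_q(x))-n_le_q(x)|-\delta n_lp_q\big)_+ . \tag{12}$$
Equality holds if $w_tY_t=Y_t$ whenever $Z_t\in S_q(x)$. Define
$$n_l\Psi(I)=\min_{w\in[0,1]^I}\Big\{\sum_{t\in I}(1-w_t)Y_t+\sum_{q\ge l}\frac1{p_q}\int\psi_{\tau_{l,q}}(y_q(w,x))\,\mu(dx)\Big\}. \tag{13}$$
Thus we may discard response mass at unit cost, and we pay for the remaining deviations at the current and all finer resolutions.

The integrands are continuously differentiable in $w$. Indeed, $\psi_\tau'(0)=0$, and $y_q$ does not depend on $w$ when the last entry of the maximum is positive. By (7), the $q$-th term and its partial derivatives are $O(2^{-q})$, uniformly in $w$. So the objective is continuously differentiable and the minimum is attained.

Choose a minimiser measurably, for instance the lexicographically first. With this minimiser define, on $\Theta_l=\{q\ge l\}\times E_0$ with counting measure times $\mu$,
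$$v_q(x)=\frac{y_q(w,x)}{\tau_{l,q}}\wedge1,\qquad u(I)(q,x)=\Big(\frac{2^{q-l}p_l}{p_q}\Big)^{1/2}v_q(x).$$
Then
$$n_l\,u(I)(q,x)^2=\frac{(y_q\wedge\tau_{l,q})^2}{p_q\tau_{l,q}}. \tag{14}$$

**Step 3: the hypotheses of Lemma 4.4.** By (14), $\|u(I)\|^2\le2\Psi(I)$. For $w=0$ we have $y_q\le C_1n_lp_q$, and hence $n_l\Psi(I)\le\sum_{t\in I}Y_t+C_1^2n_l$. This proves (a).

For (b), let $J$ have level $l+1$, and use on $J$ the weights obtained by concatenating the minimisers of its children. Fix $x$ and $q\ge l+1$. Let $y$ and $y^{(1)},\dots,y^{(R)}$ be the resulting values of $y_q$ for $J$ and for its children. Each entry of the maximum is additive over the children, so $y\le\sum_iy^{(i)}$.

Put $\tau=\tau_{l,q}$ and $z_i=y^{(i)}\wedge\tau$. The hypothesis on $(p_l)$ gives $\tau_{l+1,q}\ge6\tau$. Also
$$\Big(\sum_iz_i\Big)^2\le3\sum_iz_i^2+2\sum_{j\ge i+2}z_iz_j .$$
Since Huber's function is non-decreasing and 1-Lipschitz,
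$$\begin{aligned}\psi_{\tau_{l+1,q}}(y)&\le\frac{(\sum_iz_i)^2}{12\tau}+\sum_i(y^{(i)}-z_i)\\&\le\sum_i\psi_\tau(y^{(i)})-\frac1{4\tau}\sum_iz_i^2+\frac1{6\tau}\sum_{j\ge i+2}z_iz_j .\end{aligned}$$
The last expression is non-negative also for $q=l$, a term that does not occur in $\Psi(J)$. Divide by $p_q$, integrate, sum over $q$ and add the cost of the discarded mass. By (14),
$$R\Psi(J)\le\sum_i\Psi(I_i)-\frac14\sum_i\|u(I_i)\|^2+\frac16\sum_{j\ge i+2}\langle u(I_i),u(I_j)\rangle .$$
This implies (b).

For (c), take $\Theta_l'=\{l\le q\le l+\sqrt l\}\times E_0$. The first requirement follows from (11) and (12). By (12) we also have $\mathrm Ey_q\le2C_1n_lp_q$, so
$$\big(\mathrm E\,u(I)(q,x)\big)^2\le4C_1^2\,2^{l-q}.$$
The sum over $q>l+\sqrt l$ is $O(2^{-\sqrt l})$, which is summable in $l$.

Lemma 4.4 now gives $\sum_lQ_l<\infty$ almost surely.

**Step 4: the effect of the discarded mass.** Call a block $I$ of level $l$ *deviant at $x$* if
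$$|\nu_I(S_l(x))-n_le_l(x)|>2\delta n_lp_l.$$
We claim that
$$\mu\{x\in E_0:I\text{ is deviant at }x\}\le(2C_0^2+\delta^{-2})\|u(I)\|^2. \tag{15}$$

Let $\mathcal T=\{t\in I:Y_t>0,\ w_t<1\}$, where $w$ is the minimiser. For $t\in\mathcal T$, increasing $w_t$ cannot lower the objective in (13). Hence
$$1\le\sum_{q\ge l}\frac1{p_q}\int1_{\{Z_t\in S_q(x')\}}v_q(x')\,\mu(dx').$$
By the Cauchy–Schwarz inequality, (7) and $\sum_{q\ge l}2^{l-q}=2$,
$$1\le2C_0\sum_{q\ge l}\frac{2^{q-l}}{p_q}\int1_{\{Z_t\in S_q(x')\}}v_q(x')^2\,\mu(dx').$$

Let $E_1$ be the set of $x\in E_0$ for which $S_l(x)$ contains some $Z_t$ with $t\in\mathcal T$. Since $S_q(x')\subset S_l(x')$,
$$1_{E_1}(x)\le2C_0\sum_{q\ge l}\frac{2^{q-l}}{p_q}\int1\{Z_t\in S_l(x)\cap S_l(x')\text{ for some }t\in I\}\,v_q(x')^2\,\mu(dx').$$
Integrate over $x$ and use (5). This gives $\mu(E_1)\le2C_0^2\|u(I)\|^2$.

For $x\notin E_1$, equality holds in (12) with $q=l$, so deviance implies $v_l(x)>\delta$. These $x$ have measure at most $\delta^{-2}\|u(I)\|^2$. This proves (15).

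**Step 5: conclusion.** Combine (15) with $\sum_l Q_l<\infty$, the Borel–Cantelli lemma for $\mu$, and Fubini's theorem. For almost every $x\in E_0$ and almost every realisation of data and marks, only finitely many $J_l$ have a child deviant at $x$, for almost every choice of $(J_l)$.

Fix such an $x$ and such a realisation. The probability, over the choice of blocks, that the second child of $J_{l+1}$ is deviant tends to zero. This child is $(j,j+n_l]$ with $j$ uniform on $[-(R-1)n_l,n_l)$. So only $o(n_l)$ of the $j\in[-n_l,n_l)$ give deviant blocks.

It remains to add up the finitely many families $S$. By Lemma 4.2(a), their means $e_l(x)$ sum to $p_l(m(x)+o(1))$. Countably many choices of $\delta$, $E'$ and $E_0$ complete the proof. □

**Proof of Theorem 3.4.** By splitting the response into positive and negative parts we may assume $Y_0\ge0$. Put
$$P_l=\sup_{l'\ge l}k_{R^{l'}}/R^{l'}.$$
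By (B0), $P_l$ decreases to zero and lies between $k_{R^l}/R^l$ and $Ck_{R^l}/R^l$. By (B1), $RP_{l+1}\ge(c/C)R^\gamma P_l$. Fix $R$ so large that $(c/C)R^\gamma\ge12$. Apply Proposition 5.1 with every $a\ge1$ and with $p_l=\sigma P_l$ for every rational $\sigma>0$. Fix $x\in E^*$ and a realisation for which all these conclusions hold.

Let $s>0$, and let $a_0\ge2$ be an integer. For large $n$ define $l$ by $a_0R^l\le n<a_0R^{l+1}$, and put $p=sk_n/n$. By (B0), $p/P_l$ stays in a compact subset of $(0,\infty)$. Every subsequence of the $n$ therefore has a further subsequence on which $a_1=\lfloor n/R^l\rfloor\ge a_0$ is constant and $\sigma\le p/P_l\le\sigma'$. Here $\sigma,\sigma'$ are fixed rationals with $\sigma'/\sigma\le1+1/a_0$.

The interval $[1,n]$ contains $(j,j+(a_1-1)R^l]$ for every $0\le j<R^l$. It is contained in $(j,j+(a_1+2)R^l]$ for every $-R^l\le j<0$. Proposition 5.1 supplies non-exceptional $j$ in both ranges. Since the responses are non-negative,
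$$(a_1-1)R^l\sigma P_l\,(m(x)-o(1))\le\nu_{[1,n]}(B(x,p))\le(a_1+2)R^l\sigma'P_l\,(m(x)+o(1)).$$
Divide by $np$ and let $a_0\to\infty$. This interpolation, which follows Etemadi [7], proves (3) for almost every $x\in E^*$.

Now let $x$ be an atom and $\vartheta=F_x(0)>0$. For $p<\vartheta$, the relation $Z_t\in B(x,p)$ means that $d(x,X_t)=0$ and $V_t<p/\vartheta$. Take explanatory variables $X_t'$ that are independent, uniform on the circle $\mathbb R/\mathbb Z$, and independent of the data. Take responses $Y_t'=Y_t1_{\{d(x,X_t)=0\}}$. This sequence satisfies (A), (M) and (G2), has no atoms, and has constant regression function $\vartheta m(x)$.

So (3) holds for it at some point $x'$ of the circle. The variables $2\,\mathrm{dist}(x',X_t')$ are independent, uniform on $[0,1]$ and independent of the data, just as the marks are. Using $s/\vartheta$ in place of $s$ gives (3) at $x$. □

**Proof of Theorem 3.2.** Apply Theorem 3.4 to the responses $1$, $Y^+$ and $Y^-$. We enclose the random neighbourhood between deterministic ones, as in Collomb [5].

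The sets $\{t\le n:Z_t\in B(x,p)\}$ are initial segments of the ordering of the neighbours. Let $0<\eta<s$. By (3) for the response 1, the first $\lfloor sk_n\rfloor$ neighbours eventually lie between the segments with $p=(s-\eta)k_n/n$ and $p=(s+\eta)k_n/n$. Hence
$$\frac1{k_n}\sum_{i\le sk_n}Y_{(i)}^\pm\to s\,\mathrm E[Y_0^\pm\mid X_0=x].$$
The left side is monotone in $s$ and the limit is continuous, so convergence is uniform on bounded intervals. Thus, for every $s$,
$$\max_{j\le sk_n}\Big|\sum_{i\le j}(Y_{(i)}-m(x))\Big|=o(k_n). \tag{16}$$
The weights $K_i=K(d(x,X_{(i)})/H_{n,k})$ are non-increasing and lie in $[0,K(0)]$. Summation by parts gives $\sum_{i\le k_n}K_i(Y_{(i)}-m(x))=o(k_n)$.

It remains to bound the denominator of (1) below by a multiple of $k_n$. This is immediate if $K(1)>0$. Under (G2), eventually $F_x(H_{n,k})\ge k_n/(2n)$, by (3) for the response 1. Doubling gives $F_x(u_0H_{n,k})\ge c_xk_n/n$ for some $c_x\in(0,1/2]$. So every observation in $B(x,c_xk_n/n)$ lies within $u_0H_{n,k}$ of $x$. There are $(c_x+o(1))k_n$ of them. They are among the $k_n$ nearest, and each has weight at least $K(u_0)$. □

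**Proof of Theorem 3.3.** Statement 1 implies 2 by Theorem 3.2, and 2 implies 3 and 4. Suppose that (B1) fails. We disprove 3 and 4.

For each integer $R\ge2$ there are infinitely many $n$ with $k_{Rn}<2k_n$. Otherwise iteration and (B0) would give (B1). Choose such an $n=M_i$ for $R=R_i=4^{4^i}$, $i\ge1$. Take the $M_i$ so large that $L_i=\lfloor k_{M_i}/(2C)\rfloor$ is strictly increasing and $2\le L_i\le M_i$. By (B0),
$$2L_i\le k_n\le8C^2L_i\qquad(M_i\le n\le R_iM_i). \tag{17}$$

Let $\xi_j,\epsilon_j,\Lambda_j$ be independent, with $\xi_j$ uniform on $[0,1]$ and $\epsilon_j$ a fair sign. Let $\Lambda_j=L_i$ with probability $2^{-i}/L_i$ for each $i$, and $\Lambda_j=1$ otherwise. Then $\mathrm E\Lambda_j\le2$. Consider two models, both with $m=0$.

- *Independent model.* The observations are $(\xi_j,\Lambda_j\epsilon_j)$.
- *Renewal model.* The pair $(\xi_j,\epsilon_j)$ is repeated $\Lambda_j$ times. We take the stationary version, in which run 1 is preceded by an initial run of finite length.

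In the renewal model the residual run length is an aperiodic positive recurrent Markov chain, and different runs have independent labels. Given the past, the law of the sequence after time $\ell$ therefore tends to the stationary law in total variation. So (A) holds.

Fix any $x\in[0,1]$. For $j=4^rM_i$ with $1\le r<4^i$, put $h_j=L_i/(8j)$. Let $A_j$ be the event that some $j'\in(j/4,j]$ has $\Lambda_{j'}=L_i$ and $|\xi_{j'}-x|\le u_0h_j$. Let $A_j'$ be the event that some such $j'$ also satisfies
$$\sum_{1\le t\le j,\ t\ne j'}\Lambda_t1_{\{|\xi_t-x|\le h_j\}}<L_i .$$
At most one $j'$ can do so. By independence and Markov's inequality,
$$\mathrm P(A_j')\ge\frac{3j}4\cdot\frac{2^{-i}}{L_i}\cdot u_0h_j\cdot\frac12=\frac{3u_0}{64}\,2^{-i}.$$

For fixed $i$, the $A_j$ are independent and have probability at most $2^{-i}$. So the number of events $A_j'$ that occur has mean at least $u_02^i/32$ and second moment at most $2^i+4^i$. It is therefore positive with probability at least $u_0^2/2048$. With positive probability this happens for infinitely many $i$.

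When $A_j'$ occurs, take $n=j$ in the independent model, and let $n$ be the end of run $j$ in the renewal model. Almost surely, for large $i$, we have $j\le n\le3j$, so (17) applies. Since $h_j\to0$, the initial run is also farther than $h_j$ from $x$. Fewer than $2L_i\le k_n$ observations then lie within $h_j$ of $x$, and hence $H_{n,k}>h_j$.

The estimate is a linear combination of the signs, with coefficients independent of them. In both models the coefficient of $\epsilon_{j'}$ is at least
$$\frac{L_iK(u_0)}{k_nK(0)}\ge c_1:=\frac{K(u_0)}{8C^2K(0)} .$$
Given everything except the signs, $|\hat m_n(x)|\ge c_1$ therefore has probability at least $1/2$ at each such $n$. By Fatou's lemma, $\limsup_n|\hat m_n(x)|\ge c_1$ with positive probability. Thus (2) fails at every $x\in[0,1]$ in both models. □

## 6 Applications and Related Results

### Applications

*Functional time series.* Suppose that curves are compared through a fixed finite set of scores, using a norm on the score vector. This is case (G1), with $m$ the regression on the scores, and no assumption on their distribution is needed. Processes of fractal type, with $F_x(h)\asymp h^{\tau(x)}$ at almost every $x$, satisfy (G2).

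*Data-dependent numbers of neighbours.* The deduction of Theorem 3.2 from (3) is pathwise. So the theorem also holds for any random $\hat k_n(x)$ such that $\hat k_n(x)/k_n$ is almost surely bounded away from zero and infinity.

*Kernel estimates.* Assume (A), (M) and (K), and let $X_0$ have any density $f$ on $\mathbb R^N$. Extend $K$ by zero and normalise it so that $\int K(\|u\|)\,du=1$. Let $k_n=nh_n^N$ satisfy (B0) and (B1). For $\mu$-almost every $x$, $F_x(h)$ is asymptotic to $f(x)>0$ times the volume of the ball. Integrating (3) over the level sets of $K$ gives
$$\frac1{nh_n^N}\sum_{t=1}^nY_t\,K(\|X_t-x\|/h_n)\to m(x)f(x)\quad\text{almost surely.}$$
Hence the kernel density estimate and the Nadaraya–Watson estimate are also strongly consistent $\mu$-almost everywhere, without a mixing rate or joint densities.

*Robust estimates.* Section 6 of [16] outlines k-NN estimation of the conditional distribution function and median. Apply Theorem 3.2 to $1_{\{Y_t\le y\}}$ for all rational $y$. Under its assumptions, with (M) omitted, the weighted empirical law of the neighbours' responses converges weakly to the conditional law, almost surely at almost every $x$. Its quantiles converge wherever the conditional quantile is unique.

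### Related Results

Condition (A) cannot be weakened to ergodicity. For bounded responses, (2) implies convergence of the integrated error, which Nobel [18] rules out in that generality.

Almost sure convergence cannot be strengthened to the almost complete convergence of Theorem 3.1. Take the uniform kernel and an aperiodic renewal model with $\mathrm E\Lambda_1<\infty=\mathrm E\Lambda_1^2$. The probabilities that the first $n$ observations belong to one run are not summable, and on that event $|\hat m_n(x)|=1$ for all $x$. Theorem 3.1 also concerns a prescribed point, so neither it nor Theorem 3.2 contains the other.

The two modes of pointwise consistency require different conditions on $k_n$. If $\mu$ has no atoms, $k_n\ge n^\gamma$ and $k_n/n\to0$, then Lemmas 4.2(a) and 4.3 give (3) in probability for each $s$. Passing to subsequences in the proof of Theorem 3.2 gives (2) in probability. For the sequence described after Theorem 3.3, the estimate in the renewal model thus converges in probability at almost every point, and almost surely at no point of $[0,1]$.

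Some geometric condition is needed even for independent data when $m$ is merely measurable [4]. Our proof uses (G) only through Lemma 4.2 and the bound on the denominator of (1). Small ball probabilities of exponential type are not covered by (G).
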